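\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, booktabs, mathrsfs}
\usepackage[margin=1.2in]{geometry}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathsf X}
\newcommand{\ZZ}{\mathsf Z}
\newcommand{\vV}{\mathscr V}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Dynamic Programming beyond Eventual Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper finds exact conditions on an exogenous Markov discount process under which the Bellman equation determines decisions. Preferences are additively separable and the endogenous state space is compact. Discount factors can be unbounded and lifetime values infinite. We study three classes of programs: those with bounded relative values, strongly concave programs with bounded marginal values, and smooth programs whose choice set is independent of the endogenous state. For each class we give a necessary and sufficient condition for all of its members to have a unique relative value function, reached by value iteration. With finitely many exogenous states the conditions are $r<1$, $r\le 1$ and $r<1/\lambda$, where $r$ is the spectral radius of the discount operator and $\lambda<1$ is a curvature constant. In general the second condition is extinction of a branching process. It is also necessary and sufficient for every program in the second class to have plans that cannot be overtaken. We apply the results to Gaussian discount shocks, discretization and Epstein--Zin preferences.

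\vspace{1em}
\noindent{\bf Keywords:} Dynamic programming; state-dependent discounting; overtaking\\
\noindent{\bf JEL Classification:} C61, C62
\end{abstract}

\maketitle

\section{Introduction}

Shocks to the discount factor are used to explain wealth inequality (Krusell and Smith, 1998), asset returns (Albuquerque et al., 2016) and spells at the zero lower bound (Christiano et al., 2011; Hills et al., 2019). In several of these models the discount factor $\beta_t$ sometimes exceeds one.

Stachurski and Zhang (2021) showed that the theory of dynamic programming extends to such models under \emph{eventual discounting}. Writing $D_n=\beta_0\cdots\beta_{n-1}$, this requires $\sup_z\EE_zD_n<1$ for some $n$, where $z$ is the initial exogenous state. Equivalently, the spectral radius $r$ of a discount operator is below one. They also argued that little room remains to relax the condition, since a positive reward stream has infinite value when it fails. Peng et al.\ (2026) make a similar argument for action-dependent discounting. The boundary is close to empirical practice. Stachurski and Zhang report $r=0.9996$ for the discretized process of Hills et al.\ (2019). When $\log\beta_t$ is a Gaussian autoregression and is not discretized, the supremum above is infinite at all parameter values.

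An infinite lifetime value, however, says little about decisions. Adding a function of the exogenous state to the reward can make values finite or infinite without changing the comparison between any two plans. So the argument leaves open which discount processes allow the Bellman equation to determine behavior, and which allow optimal behavior to exist.

We address both questions for additively separable programs with a compact endogenous state space. Call a program \emph{determinate} if, within a given space of candidates, the Bellman equation has exactly one solution up to a function of $z$ and value iteration converges to it. For three classes of programs, we characterize the discount processes under which every member is determinate. The processes can be any positive functions of a Markov state for which each $\EE_zD_n$ is finite.
\begin{enumerate}
\item For programs with bounded relative values, the condition is $\inf_\tau\EE_zD_\tau=0$ for all $z$, where $\tau$ ranges over bounded stopping times. We call this \emph{optional discounting}.
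\item For strongly concave programs with bounded marginal values, the condition is \emph{extinction} of a branching process whose mean offspring kernel is the discount operator.
\item For smooth programs with curvature constant $\lambda<1$ and a choice set that is independent of the endogenous state, the condition is optional discounting of $\{\lambda\beta_t\}$.
\end{enumerate}
In the first two cases the resulting policies are optimal in an overtaking sense. Extinction is also necessary for optimal plans to exist throughout the second class. In the third case decisions remain determinate well past $r=1$, but they need not be optimal. Thus value iteration can converge without any sign of trouble to a policy that is overtaken.

The conditions have a simple form for finite chains and for Gaussian shocks. In the Gaussian case the exact boundary is set by the stationary growth rate $s^\beta$, which Stachurski and Zhang proposed as an approximation. In general the conditions are not spectral. Two economies can have the same distribution of discount factors, and differ only in when news arrives, while one satisfies all three conditions and the other satisfies none.

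We give two extensions for programs whose choice set is independent of the endogenous state. First, under the same conditions and continuity of the primitives, every weakly consistent discretization recovers the right decisions. Second, with finitely many exogenous states, Epstein--Zin decisions can converge at parameters where recursive utility is infinite. The limit is the policy of an expected utility maximizer with distorted beliefs.

Recent work on state-dependent discounting includes Toda (2021), Bloise et al.\ (2024), Peng et al.\ (2026) and Stachurski and Zhang (2026). These papers use a spectral radius below one to obtain finite values. Several of them treat endogenous discounting or general aggregators, which we do not.

Our methods draw on older work. Gale (1967), Brock (1970) and Brock and Mirman (1973) study concave programs without discounting. Koopmans (1965) shows that negative discounting rules out an optimum in the one-sector growth model, and Mitra (1979) treats deterministic variable discount rates in that model. Extinction is a relative of the efficiency criterion of Cass (1972) and of its event-tree form in Chattopadhyay and Gottardi (1999). Limits of finite horizon optima are studied by Hammond and Mirrlees (1973). Morton and Wecker (1977) and Bray (2019) show that relative values can converge faster than values. Our midpoint comparisons are value-loss arguments in the tradition of McKenzie (1976), and our curvature condition resembles the stability conditions of Cass and Shell (1976) and Brock and Majumdar (1978). What we add is the exact condition for each class, on a general exogenous state space.

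Section~\ref{s:model} states the main results and Section~\ref{s:app} gives examples. Section~\ref{s:cond} examines the discount conditions. Section~\ref{s:ext} contains the extensions and Section~\ref{s:con} concludes. Proofs are in the appendix.

\section{A Dynamic Program}\label{s:model}

\subsection{Framework}

The endogenous state $x$ lies in a compact metric space $\XX$. The exogenous state $\{Z_t\}$ is Markov on a Polish space $\ZZ$, with kernel $Q$. Given a Borel function $\beta\colon\ZZ\times\ZZ\to(0,\infty)$, set $\beta_t=\beta(Z_t,Z_{t+1})$ and $D_t=\prod_{i<t}\beta_i$. The \emph{discount operator} is
\[
(Lh)(z)=\int\beta(z,z')h(z')\,Q(z,dz').
\]
On functions of several variables, $L$ acts on the exogenous argument. We assume throughout that $\EE_zD_n=(L^n1)(z)$ is finite for all $n$ and $z$.

The agent chooses next period's state $x'$ from $\Gamma(x,z)\subset\XX$ and receives $F(x,z,x')$. The correspondence $\Gamma$ is measurable, nonempty, compact valued and continuous in $x$. The reward $F$ is Borel on $\XX\times\ZZ\times\XX$ and continuous in $(x,x')$. So that finite horizon payoffs exist, we require $L^n\bar F<\infty$ for all $n$, where $\bar F(z)=\max|F(\cdot,z,\cdot)|$.

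Fix $x^\circ\in\XX$. A \emph{candidate} is a bounded Borel function $v$ on $\XX\times\ZZ$ that is continuous in $x$ and vanishes at $x^\circ$. The Bellman operator and its relative version are
\begin{align*}
(Tv)(x,z)&=\max_{x'\in\Gamma(x,z)}\{F(x,z,x')+(Lv)(x',z)\},\\
(\hat Tv)(x,z)&=(Tv)(x,z)-(Tv)(x^\circ,z).
\end{align*}
A fixed point of $\hat T$ solves the Bellman equation up to a function of $z$. Such functions have no effect on the maximizers, which we call \emph{$v$-greedy}.\footnote{By Theorems 17.31 and 18.19 of Aliprantis and Border (2006), $Tv$ is Borel and continuous in $x$, and a Borel selection of maximizers exists.}

\subsection{Feasibility and Optimality}

A \emph{plan} from $(x,z)$ is a process $X=\{X_t\}$ with $X_0=x$ and $X_{t+1}\in\Gamma(X_t,Z_t)$, where $X_{t+1}$ is a Borel function of $Z_0,\dots,Z_t$. For a bounded stopping time $\tau$, let
\[
W_\tau(X)=\EE_z\sum_{t<\tau}D_tF(X_t,Z_t,X_{t+1}).
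\]
A plan $Y$ \emph{overtakes} $X$ if there are $\epsilon>0$ and $N$ such that $W_\tau(Y)\ge W_\tau(X)+\epsilon$ for every bounded stopping time $\tau\ge N$. A plan is \emph{optimal} if no plan from the same state overtakes it. A \emph{policy} is a Borel selection from $\Gamma$, and it is optimal if it generates an optimal plan from every state.

When $\sum_nL^n\bar F<\infty$, this is ordinary maximization of lifetime value. Using only deterministic horizons gives the more demanding criterion of Brock (1970), which is treated in Proposition~\ref{p:brock}.

\subsection{Assumptions}

A \emph{value space} is a nonempty, uniformly bounded set $\vV$ of candidates such that $\hat T\vV\subset\vV$ and $\vV$ is closed under limits of sequences. Here and below, convergence of candidates means uniform convergence in $x$ at each $z$. A program equipped with a value space is called \emph{span bounded}.

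The simplest examples are \emph{flexible} programs. In these, $\Gamma$ does not depend on $x$ and
\[
d_z(x,y):=\max_{x'\in\XX}|F(x,z,x')-F(y,z,x')|
\]
is bounded in $(x,y,z)$. For a flexible program we always take $\vV$ to be the set of candidates with $|v(x,z)-v(y,z)|\le d_z(x,y)$. The operator $\hat T$ maps every candidate into this set, whatever the discount process.\footnote{Any program with bounded $\beta$ and $F$ is span bounded under eventual discounting: take the iterates $\hat T^n0$ and their limit. Some restriction of this kind is needed. If $\XX=\{0,1\}$, $\Gamma(x,z)=\{x\}$ and $F=x$, then relative values converge only when $\sum_n\EE_zD_n<\infty$.}

In the next two classes, $\XX$ is a convex subset of $\RR^d$. Bars denote midpoints, so $\bar x=(x+y)/2$ and $\bar x'=(x'+y')/2$.

A span bounded program is \emph{strongly concave} if each $\Gamma(\cdot,z)$ has a convex graph and there are a bounded Borel function $k\ge0$ and a constant $\eta>0$ such that
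\begin{gather}
|v(x,z)-v(y,z)|\le k(z)|x-y|,\label{eq:lip}\\
F(\bar x,z,\bar x')\ge\tfrac12F(x,z,x')+\tfrac12F(y,z,y')+\eta\,k(z)^2|x-y|^2\label{eq:sc}
\end{gather}
for all $v\in\vV$ and all feasible pairs $(x,x')$ and $(y,y')$. With $k$ constant, these conditions say that marginal values are bounded and that $F$ is concave, strongly so in $x$. Letting $k$ vary allows the units of $x$ to depend on $z$.

Given $\lambda\in(0,1)$, a flexible program is \emph{$\lambda$-smooth} if $\Gamma$ is convex valued, $F$ is continuously differentiable in $(x,x')$, $F_x$ is bounded, and
\begin{multline}\label{eq:lam}
[F_x(x,z,x')-F_x(y,z,y')]\cdot(x-y)\\
+\lambda\,[F_{x'}(x,z,x')-F_{x'}(y,z,y')]\cdot(x'-y')\le0
\end{multline}
for all $x,y,x',y'$ and $z$. At $\lambda=1$ this inequality is concavity. If $F$ is twice continuously differentiable in $(x,x')$ and the eigenvalues of its Hessian lie in $[-M,-\alpha]$, where $0<\alpha<M$, then \eqref{eq:lam} holds with $\sqrt\lambda=(\sqrt M-\sqrt\alpha)/(\sqrt M+\sqrt\alpha)$.\footnote{Let $-A$ be the Hessian, and let $u$ and $w$ be increments in $x$ and $x'$ respectively. They are orthogonal, so Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) gives $|u^\top Aw|\le q(u^\top Au\;w^\top Aw)^{1/2}$ with $q=(M-\alpha)/(M+\alpha)=2\sqrt\lambda/(1+\lambda)$. Hence $u^\top Au+(1+\lambda)u^\top Aw+\lambda w^\top Aw\ge0$. Now integrate along a segment.}

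To state the discount conditions, set $m_0=c_0=1$ and
\begin{equation}\label{eq:mc}
m_{n+1}=\min\{1,Lm_n\},\qquad c_{n+1}=\frac{Lc_n}{1+Lc_n}.
\end{equation}
Both sequences are decreasing. We call $(\beta,Q)$ \emph{optionally discounting} if $m_n\to0$ pointwise, and say that \emph{extinction} holds if $c_n\to0$ pointwise. Since $c_n\le m_n\le L^n1$, eventual discounting implies optional discounting, which implies extinction. Section~\ref{s:cond} explains the names.

\subsection{Optimality Results}

A span bounded program is \emph{determinate} if
\begin{enumerate}
\item[(i)] $\hat T$ has exactly one fixed point $v^*$ in $\vV$,
\item[(ii)] $\hat T^nv\to v^*$ for every $v\in\vV$, and
\item[(iii)] at each state, every cluster point of $\hat T^nv$-greedy choices is $v^*$-greedy.
\end{enumerate}
The choices in (iii) are the first decisions in finite horizon problems with terminal value $v$.

\begin{theorem}\label{t:main}
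For every discount process $(\beta,Q)$ and every $\lambda\in(0,1)$:
\begin{enumerate}
\item[(a)] All span bounded programs are determinate if and only if $(\beta,Q)$ is optionally discounting.
\item[(b)] All strongly concave programs are determinate if and only if extinction holds.
\item[(c)] All $\lambda$-smooth programs are determinate if and only if $(\lambda\beta,Q)$ is optionally discounting.
\end{enumerate}
When a condition fails, the corresponding class contains a flexible program on $\XX=[-1,1]$ for which $\hat T$ has a continuum of fixed points.
\end{theorem}

The proof also gives error bounds for value iteration. They are constant multiples of $m_n$, $\sqrt{c_n}$ and $(m^\lambda_{n-1})^{1/2}$ in the three cases, where $m_n^\lambda$ is defined by \eqref{eq:mc} with $\lambda L$ in place of $L$.

\begin{theorem}\label{t:opt}
Suppose that the program is span bounded and $(\beta,Q)$ is optionally discounting, or that it is strongly concave and extinction holds. Then
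\begin{enumerate}
\item[(a)] every $v^*$-greedy policy is optimal, and
\item[(b)] if the program is flexible, every optimal policy is $v^*$-greedy.
\end{enumerate}
Conversely, if extinction fails, then some flexible, strongly concave program has an initial state from which no plan is optimal.
\end{theorem}

Theorem~\ref{t:opt} does not cover all the processes in Theorem~\ref{t:main}(c). For those, a $v^*$-greedy plan still cannot be improved by changing it at finitely many dates, as identity \eqref{eq:tel} shows. It can nonetheless be overtaken (Proposition~\ref{p:int}).

\section{Applications}\label{s:app}

\subsection{Investment with Adjustment Costs}\label{ss:firm}

A firm holds a vector $x$ of capital goods in a compact convex set $\XX$, and $\Gamma\equiv\XX$. Its cash flow is
\[
F(x,z,x')=\pi(x,z)-p(z)\cdot[x'-(1-\delta)x]-\frac\varphi2|x'-x|^2 .
\]
Suppose that $\pi$, $\pi_x$ and $p$ are bounded, that $\pi$ is twice continuously differentiable in $x$ with $\pi_{xx}\le-aI$, and that $a,\varphi>0$. The program is flexible and strongly concave. With $u=x-y$ and $w=x'-y'$, the left side of \eqref{eq:lam} is at most
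\[
-(a+\varphi)|u|^2+(1+\lambda)\varphi\,u\cdot w-\lambda\varphi|w|^2 .
\]
So the program is $\lambda$-smooth for $\lambda=(1-\zeta)/(1+\zeta)$, where $\zeta=\sqrt{a/(a+\varphi)}$. Even when $\varphi=99a$, decisions are determinate for every finite discount process with spectral radius below $11/9$.

\subsection{Optimal Growth}\label{ss:growth}

Flexibility is not needed for a value space to exist. Let $\XX=[x_0,x_2]$, $\Gamma(x,z)=[x_0,f(x,z)]$ and $F=u((f(x,z)-x')^+)$. Utility is continuous and concave on $\RR_+$, with $u'>0$. Each $f(\cdot,z)$ is a twice continuously differentiable self-map of $\XX$, with $0\le f_x\le A$ and $f_{xx}\le-\alpha<0$. Let $b=\sup_z(L1)(z)$ be finite, possibly above one. Suppose there are $x_1\in\XX$ and $\delta>0$ such that, for all $z$,
\[
b\,f_x(x_1,z)\le1\qquad\text{and}\qquad f(x,z)\ge x+2\delta\quad\text{whenever }x\le x_1 .
\]
Then the program is strongly concave (Appendix~\ref{a:growth}). Under extinction it is determinate and has an optimal policy.

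\section{The Discount Conditions}\label{s:cond}

\subsection{Interpretation}

Backward induction gives $m_n(z)=\min_{\tau\le n}\EE_zD_\tau$. Optional discounting therefore asks that the future can be made negligible at a date chosen in the light of events.

For extinction, consider a population in which an individual of type $z$ draws a standard exponential variable $\xi$. Her children's types form a Poisson process with intensity $\xi\,\beta(z,z')Q(z,dz')$. Her line survives $n+1$ generations with probability $1-\EE\exp(-\xi\,Lc_n(z))=c_{n+1}(z)$. Eventual discounting requires the expected population to shrink geometrically, uniformly in $z$. Extinction requires only that the population dies out.

The recursion for $c_n$ is also the series and parallel law for the conductance of the event tree (see Lyons and Peres, 2016). The first claim below is the corresponding inequality of Nash-Williams (1959).

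\begin{proposition}\label{p:brock}
If $\sum_n1/\EE_zD_n=\infty$ for all $z$, then extinction holds. Moreover, in any strongly concave program, a $v^*$-greedy plan $X$ satisfies $\limsup_n[W_n(X)-W_n(Y)]\ge0$ for every plan $Y$ from the same state.
\end{proposition}

\subsection{Finite and Autoregressive Specifications}

In the \emph{finite case}, $\ZZ$ is finite and $r$ is the spectral radius of $L$. In the \emph{Gaussian case}, $\beta_t=\exp(Z_t)$ and
\[
Z_{t+1}=\rho Z_t+(1-\rho)\mu+\sigma\varepsilon_{t+1},
\]
where $|\rho|<1$, $\sigma>0$ and the shocks are independent standard normals. Following Stachurski and Zhang (2021), let $s^\beta=\exp\{\mu+\sigma^2/(2(1-\rho)^2)\}$.

\begin{proposition}\label{p:spec}
In these two cases, the conditions of Theorem~\ref{t:main} are equivalent to the following inequalities.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
Condition & Finite case & Gaussian case\\
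\midrule
Optional discounting & $r<1$ & $s^\beta\le1$\\
Extinction & $r\le1$ & $s^\beta\le1$\\
Optional discounting of $(\lambda\beta,Q)$ & $\lambda r<1$ & $\lambda s^\beta\le1$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

For an irreducible finite chain with $r\le1$, and in the Gaussian case with $s^\beta\le1$, the sequence $\EE_zD_n$ is bounded. Proposition~\ref{p:brock} then applies as well.

\subsection{The Role of Information}

The distribution of $\{\beta_t\}$ does not determine any of the three conditions.

\begin{example}
In Christiano et al.\ (2011), the discount factor starts at $\beta^h>1$ and stays there with probability $p$ each period. Otherwise it falls to $\beta^\ell<1$ forever. Suppose that $p<1$ and $\lambda p\beta^h>1$. Then $r=p\beta^h$, so all three conditions fail.

Now let the length of the episode be announced at date one. From the initial state the chain moves to $j\in\{0,1,\dots\}$ with probability $(1-p)p^j$, and then counts down to the absorbing state $0$. The discount factor is $\beta^\ell$ at $0$ and $\beta^h$ elsewhere. The law of $\{\beta_t\}$ is unchanged, so $\EE D_n$ still grows geometrically. But a bounded $h$ with $0\le h\le Lh$ vanishes at $0$, hence at every $j$, and hence at the initial state. Applying this to $h=\lim m_n$ shows that all three conditions now hold.
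\end{example}

\subsection{Past the Boundary of Extinction}

The converse in Theorem~\ref{t:opt} uses a constructed program. The next result shows that the same force acts in ordinary ones.

\begin{proposition}\label{p:int}
Let $\XX\subset\RR^d$. Consider the finite case with $Q$ irreducible and $r>1$, or the Gaussian case with $s^\beta>1$. Let $X$ be a plan. Suppose there are a unit vector $u$ and $\delta>0$ such that, almost surely for all $t$,
\begin{enumerate}
\item[(i)] every pair $(x,x')$ within $\delta$ of $(X_t,X_{t+1})$ is feasible at $Z_t$,
\item[(ii)] on that ball, $F(\cdot,Z_t,\cdot)$ is twice continuously differentiable, with first and second derivatives bounded in norm by $1/\delta$, and
\item[(iii)] $F_x(X_t,Z_t,X_{t+1})\cdot u\ge\delta$.
\end{enumerate}
Then $X$ is not optimal.
\end{proposition}

Take the firm in Section~\ref{ss:firm}, with an irreducible finite chain and $1<r<1/\lambda$. Its finite horizon decisions converge to a stationary policy. If the resulting plan is uniformly interior, and the marginal cash flow from some capital good is positive and bounded away from zero, then that plan is overtaken.

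\section{Extensions}\label{s:ext}

\subsection{Discretization}

Let $Q_N$ be a Markov kernel on a finite set $\ZZ_N\subset\ZZ$. Call $\{Q_N\}$ \emph{consistent} if $Q_N(z_N,\cdot)\to Q(z,\cdot)$ weakly whenever $z_N\in\ZZ_N$ and $z_N\to z$. In the Gaussian case, Tauchen's (1986) method is consistent when the mesh vanishes and the grid expands to the whole line. So is Rouwenhorst's method, by the Lindeberg central limit theorem, because its state is a standardized sum of independent two-state chains (see Kopecky and Suen, 2010). Let $\hat T_N$ and $\vV_N$ refer to the discretized program.

\begin{theorem}\label{t:disc}
Take a flexible program with $\Gamma\equiv\XX$ and $F$ jointly continuous, and let $\beta$ be a continuous function of the current state $z$ alone. Suppose that the program belongs to one of the classes in Theorem~\ref{t:main} and that the corresponding condition holds. Let $\{Q_N\}$ be consistent, and let $v_N=\hat T_N^{n_N}w_N$, where $w_N\in\vV_N$ and $n_N\to\infty$. Then $v_N(\cdot,z_N)\to v^*(\cdot,z)$ uniformly whenever $z_N\in\ZZ_N$ and $z_N\to z$. Cluster points of $v_N$-greedy choices at $(x,z_N)$ are $v^*$-greedy at $(x,z)$.
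\end{theorem}

In particular, $v_N$ can be any fixed point of $\hat T_N$. Nothing is assumed about the spectral radii of the discretized processes.

\subsection{Epstein--Zin Preferences}

Let $\ZZ$ be finite, let $Q$ be irreducible and aperiodic, and let $\beta$ depend on $z$ alone. Consider an agent with risk aversion $\gamma\ne1$ and elasticity of intertemporal substitution $\psi>1$. Put $\theta=(1-\gamma)/(1-1/\psi)$. After raising consumption and utility to the power $1-1/\psi$, finite horizon values satisfy
\begin{equation}\label{eq:ez}
w_{n+1}(x,z)=\max_{x'\in\Gamma(z)}\Big\{F(x,z,x')+\beta(z)\Big[\sum_{z'}w_n(x',z')^\theta Q(z,z')\Big]^{1/\theta}\Big\}.
\end{equation}
We assume that $F>0$ and that $w_0$ is a positive constant. Let $M$ be the matrix with entries $\beta(z)^\theta Q(z,z')$. Write its Perron root as $\Lambda^\theta$ and a positive right eigenvector as $e^\theta$. For finite models, Stachurski and Zhang (2026, Theorem 6.2) show that recursive utility exists exactly when $\Lambda<1$. To describe the other side of this boundary, let
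\[
\tilde\beta(z,z')=\beta(z)^\theta\left(\frac{e(z')}{\Lambda e(z)}\right)^{\theta-1}.
\]

\begin{theorem}\label{t:ez}
Suppose that the flexible program $(\Gamma,F)$ is strongly concave and $\Lambda=1$, or that it is $\lambda$-smooth and $1\le\Lambda<1/\lambda$. Then the additive program with discount process $(\tilde\beta,Q)$ is determinate, with solution $v^*$. The values in \eqref{eq:ez} diverge to infinity, but $w_n-w_n(x^\circ,\cdot)\to v^*$. Cluster points of the maximizers in \eqref{eq:ez} are $v^*$-greedy.
\end{theorem}

In this region risk aversion affects limiting decisions only through the fixed weights $\tilde\beta$.

\section{Conclusion}\label{s:con}

Finite values, existence of optimal plans and determinacy of decisions are different properties, and each has its own boundary. We have located the boundary of determinacy for three classes of additive programs, and the boundary of existence for strongly concave programs. These boundaries depend on the timing of information as well as on the size and persistence of discount shocks.

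We have kept the discount process exogenous. We do not know the corresponding conditions when it responds to actions. Our result on recursive preferences is a sufficient condition for finitely many exogenous states, and an exact condition in that setting remains open.

\appendix

\section{Remaining Proofs}

Write $(\osc v)(z)=\max_xv(x,z)-\min_xv(x,z)$. Let $K$ be the supremum of $(\osc v)(z)$ over $v\in\vV$ and $z\in\ZZ$. In a flexible program, $\vV$ contains $F(\cdot,\cdot,x')-F(x^\circ,\cdot,x')$ for each $x'$. Hence $d_z\le K$, and $d_z(x,y)\le k(z)|x-y|$ whenever \eqref{eq:lip} holds.

By dominated convergence, the limits of the sequences in \eqref{eq:mc} are fixed points of their recursions.

\subsection{Proofs for Section~\ref{s:model}}

\begin{lemma}\label{l:scalar}
Let $B,\kappa>0$ and $C\ge\max\{2B,2/\kappa\}$. If $0\le a\le B$ and $a+\kappa a^2\le Cy$, then $a\le Cy/(1+y)$.
\end{lemma}

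\begin{proof}
Put $u=a/C\le1/2$. Then $u/(1-u)\le u+2u^2\le u+\kappa Cu^2\le y$, which rearranges to $u\le y/(1+y)$.
\end{proof}

\begin{lemma}\label{l:est}
For any discount process, any $v,w\in\vV$ and any $n\ge1$, we have $\osc(\hat T^nv-\hat T^nw)\le\Delta_n$, where
\begin{enumerate}
\item[(a)] $\Delta_n=2Km_n$ if the program is span bounded,
\item[(b)] $\Delta_n=(7\bar g+9/\eta)\sqrt{c_n}$ if it is strongly concave, with $\bar g=\diam\XX\cdot\sup k$, and
\item[(c)] $\Delta_n=2B(m^\lambda_{n-1})^{1/2}$ if it is $\lambda$-smooth, with $B=2\diam\XX\cdot\sup|F_x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_n=\hat T^nv$ and $w_n=\hat T^nw$. Let $\sigma_n$ and $\tilde\sigma_n$ be Borel greedy policies for $v_{n-1}$ and $w_{n-1}$. Given $n$, $x$, $y$ and $z$, write $x'=\sigma_n(x,z)$ and $y'=\tilde\sigma_n(y,z)$. We suppress the argument $z$.

(a) Let $S_n(x,y)=v_n(x)-v_n(y)+w_n(y)-w_n(x)$. Its maximum over $(x,y)$ is $\osc(v_n-w_n)$. Evaluate $v_n(x)$ and $w_n(y)$ at their maximizers. Bound $v_n(y)$ and $w_n(x)$ from below by the feasible choices $y'$ and $x'$. The rewards and the normalizing terms cancel, leaving
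\begin{equation}\label{eq:S}
S_n(x,y)\le LS_{n-1}(x',y').
\end{equation}
Since also $S_n\le2K$, induction gives $S_n\le2Km_n$.

(b) We may assume $\bar g>0$. Let $g=k|x-y|$ and
\[
G_n(x,y)=v_n(x)-v_n(\bar x)+w_n(y)-w_n(\bar x).
\]
By \eqref{eq:lip}, $|S_n|\le2g$ and $|G_n|\le g$. The choice $\bar x'$ is feasible at $\bar x$, so \eqref{eq:sc} gives
\begin{equation}\label{eq:G}
G_n(x,y)\le LG_{n-1}(x',y')-2\eta g^2 .
\end{equation}
Fix $\epsilon\in(0,1]$ and let $a_n(z)=\max_{x,y}(S_n+\epsilon G_n)$. Then $0\le a_n\le3\bar g$, and $g\ge a_n/3$ at a maximizing pair. Combining \eqref{eq:S} and \eqref{eq:G} at that pair yields
\[
a_n+\tfrac29\epsilon\eta\,a_n^2\le La_{n-1}.
\]
Set $C=(6\bar g+9/\eta)/\epsilon$. Then $a_0\le Cc_0$, and Lemma~\ref{l:scalar} gives $a_n\le Cc_n$ by induction. Therefore
\[
S_n\le(6\bar g+9/\eta)\,c_n/\epsilon+\epsilon\bar g .
\]
This holds for every $\epsilon\in(0,1]$. At a given $z$, take $\epsilon=\sqrt{c_n(z)}$.

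(c) For $n\ge1$, let $p_n(x)=F_x(x,\sigma_n(x))$ and $\tilde p_n(y)=F_x(y,\tilde\sigma_n(y))$. The choice $\sigma_n(x)$ is feasible at every endogenous state. So for each $y\in\XX$,
\begin{equation}\label{eq:env}
\liminf_{t\downarrow0}\frac{v_n(x+t(y-x))-v_n(x)}{t}\ge p_n(x)\cdot(y-x).
\end{equation}
These quotients are at most $B/2$ in absolute value. The same statements hold for $w_n$ and $\tilde p_n$. Define
\[
R_n(x,y)=[p_n(x)-\tilde p_n(y)]\cdot(x-y)\le B .
\]

Let $n\ge2$. Moving from $x'$ toward $y'$ is feasible and cannot raise the maximand that defines $v_n(x)$. By \eqref{eq:env} and Fatou's lemma,
\[
[F_{x'}(x,x')+Lp_{n-1}(x')]\cdot(y'-x')\le0 .
\]
In the same way, $[F_{x'}(y,y')+L\tilde p_{n-1}(y')]\cdot(x'-y')\le0$. Using \eqref{eq:lam} and then the sum of these two inequalities,
\[
R_n(x,y)\le\lambda\,[F_{x'}(x,x')-F_{x'}(y,y')]\cdot(y'-x')\le\lambda\,LR_{n-1}(x',y').
\]
Induction gives $R_n\le Bm^\lambda_{n-1}$.

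It remains to integrate this bound. Let $\phi(t)$ and $\tilde\phi(t)$ be the values of $v_n$ and $w_n$ at $y+t(x-y)$, for $t\in[0,1]$. Both functions are Lipschitz with constant $B/2$. Applying \eqref{eq:env} in both directions shows that $\phi'(t)=p_n(y+t(x-y))\cdot(x-y)$ almost everywhere, and similarly for $\tilde\phi$. Hence, for $\epsilon\in(0,1]$ and almost every $t\in[\epsilon,1]$,
\[
\epsilon\,[\phi'(t)-\tilde\phi'(t-\epsilon)]\le Bm^\lambda_{n-1}.
\]
Integrate over $[\epsilon,1]$ and use the Lipschitz bound on the two remaining intervals of length $\epsilon$. The result is $S_n(x,y)\le Bm^\lambda_{n-1}/\epsilon+B\epsilon$. Take $\epsilon=(m^\lambda_{n-1})^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Sufficiency.} In each case $\Delta_n\to0$ pointwise. Candidates vanish at $x^\circ$, so $\max_x|\hat T^nv-\hat T^nw|\le\Delta_n$. Taking $w=\hat T^jv$ shows that $\{\hat T^nv\}$ is Cauchy at each $z$. Its limit $v^*$ lies in $\vV$ and does not depend on $v$. By dominated convergence, $L\hat T^nv\to Lv^*$ uniformly in $x'$ at each $z$. This gives $\hat Tv^*=v^*$ and the claim about greedy choices. Any fixed point in $\vV$ is the limit of its own iterates and so equals $v^*$.

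\emph{Necessity.} Let $\Gamma\equiv\XX=[-1,1]$ and $x^\circ=0$. In each case we construct a flexible program with $\bar F$ bounded by a multiple of $1+L1$, together with distinct candidates $v_\theta$, $|\theta|\le1$, that are fixed by $\hat T$. These lie in $\vV$ because $\hat T$ maps all candidates into $\vV$.

(a) Suppose that $h=\lim m_n$ is not identically zero. Put $\ell=Lh$, so that $h=\min\{1,\ell\}$. Take
\[
F=-|\ell x'-hx|,\qquad v_\theta=\theta hx .
\]
The maximand $\theta\ell x'-|\ell x'-hx|$ is at most $\theta hx$. This bound is attained when $\ell x'=hx$, which is feasible since $h\le\ell$.

(b) Suppose that $c=\lim c_n$ is not identically zero. Put $\ell=Lc$, so that $(1-c)\ell=c$. Take
\[
F=-\tfrac12c^2x^2-2\ell\,|x'-(1-c)x|,\qquad v_\theta=c\,(\theta x-\tfrac12x^2).
\]
The program is strongly concave with $k=3c$ and $\eta=1/72$. The function $Lv_\theta$ is Lipschitz in $x'$ with constant $2\ell$, so $x'=(1-c)x$ is a maximizer. Hence
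\[
Tv_\theta=-\tfrac12c^2x^2+\theta cx-\tfrac12c(1-c)x^2=v_\theta .
\]

(c) Suppose that $h=\lim m^\lambda_n$ is not identically zero. Put $\ell=Lh$, so that $h=\min\{1,\lambda\ell\}$. Where $\ell=0$, set $F=0$. Elsewhere let $\nu=h/\ell\in(0,\lambda]$ and
\[
F=-\frac{(1+\nu)hx^2-4hxx'+(1+\nu)\ell x'^2}{2(1-\nu)} .
\]
Then $|F_x|\le4/(1-\lambda)$. Inequality \eqref{eq:lam} reduces to $\nu/(1+\nu)^2\le\lambda/(1+\lambda)^2$, which holds. Let $v_\theta=h(\theta x-x^2/2)$. Where $\ell=0$, both $v_\theta$ and $Tv_\theta$ vanish. Elsewhere the maximand is concave in $x'$, and its first order condition gives the feasible choice $x'=\nu x+(1-\nu)\theta/2$. At this choice $F_x=h(\theta-x)$, so $\hat Tv_\theta=v_\theta$ by the envelope theorem.
\end{proof}

\begin{lemma}\label{l:stop}
Fix $z\in\ZZ$, $N\ge1$ and $\epsilon>0$.
\begin{enumerate}
\item[(a)] Under optional discounting, $\EE_zD_\tau\le\epsilon$ for some bounded stopping time $\tau\ge N$.
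\item[(b)] Under extinction, for any $\kappa>0$ and any bounded, nonnegative, adapted process $\{g_t\}$, there is a bounded stopping time $\tau\ge N$ with
\[
\EE_zD_\tau g_\tau\le\epsilon+\kappa\,\EE_z\sum_{t<\tau}D_tg_t^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), stop at the first $t\ge N$ with $m_{N+n-t}(Z_t)=1$. Then $\tau\le N+n$ and $\EE_zD_\tau=(L^Nm_n)(z)$, which tends to zero as $n\to\infty$.

For (b), let $B>0$ bound $\{g_t\}$ and take $C$ from Lemma~\ref{l:scalar}. Set $U_{N+n}=g_{N+n}$ and, for $N\le t<N+n$,
\[
U_t=\min\{g_t,\ \EE_t[\beta_tU_{t+1}]-\kappa g_t^2\},
\]
where $\EE_t$ conditions on $Z_0,\dots,Z_t$. Whenever $U_t\ge0$, we have $U_t\le B$ and $U_t+\kappa U_t^2\le\EE_t[\beta_tU_{t+1}]$. Backward induction and Lemma~\ref{l:scalar} give $U_t\le Cc_{N+n-t}(Z_t)$. Let $\tau$ be the first $t\ge N$ with $U_t=g_t$. Then
\[
\EE_z\Big[D_\tau g_\tau-\kappa\sum_{N\le t<\tau}D_tg_t^2\Big]=\EE_zD_NU_N\le C(L^Nc_n)(z),
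\]
and the right side tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
Let $X$ be a $v^*$-greedy plan and let $Y$ be any plan from the same state. Define the Bellman gaps
\[
b_t(Y)=(Tv^*)(Y_t,Z_t)-F(Y_t,Z_t,Y_{t+1})-(Lv^*)(Y_{t+1},Z_t)\ge0 .
\]
They vanish along $X$, and $Tv^*-v^*$ depends only on $z$. Telescoping therefore gives
\begin{equation}\label{eq:tel}
W_\tau(X)-W_\tau(Y)=\EE_z\sum_{t<\tau}D_tb_t(Y)+\EE_zD_\tau[v^*(Y_\tau,Z_\tau)-v^*(X_\tau,Z_\tau)].
\end{equation}
In the first case of the theorem, set $g_t=K$ and $\eta=0$. In the second, set $g_t=k(Z_t)|X_t-Y_t|$. Write $A_\tau=\EE_zD_\tau g_\tau$ and $E_\tau=\EE_z\sum_{t<\tau}D_tg_t^2$. We claim that, for $\tau\ge1$,
\begin{align}
W_\tau(X)-W_\tau(Y)&\ge b_0(Y)-A_\tau,\label{eq:one}\\
W_\tau(X)-W_\tau(Y)&\ge2\eta E_\tau-A_\tau .\label{eq:two}
\end{align}
Inequality \eqref{eq:one} follows from \eqref{eq:tel}, and it implies \eqref{eq:two} when $\eta=0$. In the strongly concave case the midpoint plan $\bar X$ is feasible. By \eqref{eq:tel} and \eqref{eq:sc},
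\[
W_\tau(X)+\tfrac12A_\tau\ge W_\tau(\bar X)\ge\tfrac12W_\tau(X)+\tfrac12W_\tau(Y)+\eta E_\tau ,
\]
which is \eqref{eq:two}.

Given $N\ge1$ and $\epsilon>0$, Lemma~\ref{l:stop} supplies a bounded $\tau\ge N$ with $2A_\tau\le\epsilon+\eta E_\tau$. Averaging \eqref{eq:one} and \eqref{eq:two} at this $\tau$ gives
\begin{equation}\label{eq:three}
W_\tau(X)-W_\tau(Y)\ge\tfrac12b_0(Y)+A_\tau-\epsilon .
\end{equation}
So $Y$ does not overtake $X$, and (a) follows.

For (b), let $Y$ be generated by a policy from a state where that policy is not greedy. Take $\epsilon=b_0(Y)/4>0$. Let $Y'_t=X_t$ for $t\le\tau$ and $Y'_t=Y_t$ for $t>\tau$. This is a plan because the program is flexible. Its reward at date $\tau$ is at least that of $Y$ minus $g_\tau$, and later rewards coincide. By \eqref{eq:three}, $Y'$ gains at least $b_0(Y)/4$ over $Y$ at every stopping time that exceeds the bound on $\tau$. Hence $Y$ is not optimal.

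For the converse, let $c=\lim c_n$ and $\ell=Lc$, and choose $z$ with $c(z)>0$. On $\Gamma\equiv\XX=[-1,1]$, take
\[
F=cx-\ell x'-\tfrac12c^2x^2 .
\]
This program is flexible, and it is strongly concave with $k=2c$ and $\eta=1/32$. For any plan $Y$ from $(0,z)$, the linear terms telescope:
\[
W_\tau(Y)=-\EE_zD_\tau c(Z_\tau)Y_\tau-\tfrac12\EE_z\sum_{t<\tau}D_tc(Z_t)^2Y_t^2 .
\]
If $\EE_zD_tc(Z_t)^2Y_t^2>0$ for some $t\ge1$, then replacing $Y_t$ by zero overtakes $Y$. Otherwise $W_\tau(Y)=0$ for all $\tau$. In that case let $P_t=\prod_{i<t}(1-c(Z_i))$. Since $(1-c)\ell=c$, the process $D_tc(Z_t)P_t$ is a martingale, and
\[
\EE_zD_tc(Z_t)^2P_t^2=\EE_zD_tc(Z_t)P_t^2-\EE_zD_{t+1}c(Z_{t+1})P_{t+1}^2 .
\]
These terms sum to at most $c(z)$. The plan with $Y'_t=-P_t$ for $t\ge1$ thus has $W_\tau(Y')\ge c(z)/2$ for all $\tau\ge1$, and it overtakes $Y$.
\end{proof}

\subsection{Proofs for Section~\ref{s:app}}\label{a:growth}

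We construct a value space for the program in Section~\ref{ss:growth}. Let
\[
\omega(x)=A\,u'(\delta)\,\max\{1,Ab\}^{\lceil(x_1-x)^+/\delta\rceil}.
\]
Let $\vV$ be the set of candidates that are increasing and concave in $x$, with right derivative at most $\omega$. It is closed and uniformly bounded.

Fix $v\in\vV$ and $z$. Then $Tv(x)=G(f(x))$, where $G(y)$ is the maximum of $u(y-x')+Lv(x')$ over $x_0\le x'\le y$. Both $G$ and $Tv$ are increasing and concave. For $x\le x_1$, divide $y=f(x)$ into savings $x+\delta$ and consumption of at least $\delta$. Any division of a larger output can be reduced to a division of $y$ by cutting only the excess over these two levels. So the right derivative of $Tv$ at $x$ is at most
\[
f_x(x,z)\max\{u'(\delta),\,b\,\omega(x+\delta)\}\le\omega(x).
\]
The inequality uses $f_x\le A$ when $x<x_1$, and also $bf_x\le1$ when $x=x_1$. Concavity extends the bound to $x>x_1$. Hence $\hat T\vV\subset\vV$, and \eqref{eq:lip} holds with $k=\omega(x_0)$. Finally, the midpoint gain in $F$ is at least $u'(x_2-x_0)\,\alpha|x-y|^2/8$, which gives \eqref{eq:sc}.

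\subsection{Proofs for Section~\ref{s:cond}}

\begin{proof}[Proof of Proposition~\ref{p:brock}]
Fix $z$ and let $a_t=\EE_zD_t$. Apply Jensen's inequality to $y\mapsto y/(1+y)$ under the probability measure $h\mapsto(L^th)(z)/a_t$. This gives
\[
\frac1{(L^tc_{j+1})(z)}\ge\frac1{a_t}+\frac1{(L^{t+1}c_j)(z)} .
\]
Iterating, $1/c_n(z)\ge\sum_{t=0}^n1/a_t$. So extinction holds.

Suppose the second claim fails. By \eqref{eq:two}, there is $\epsilon>0$ with $y_n:=\epsilon+2\eta E_n\le A_n$ for all large $n$. For these $n$ we have $y_n\le\bar ga_n$, and the Cauchy--Schwarz inequality gives $y_{n+1}\ge y_n+2\eta y_n^2/a_n$. Therefore
\[
\frac1{y_n}-\frac1{y_{n+1}}\ge\frac{2\eta}{1+2\eta\bar g}\cdot\frac1{a_n}.
\]
The left side is summable and the right side is not, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:spec}]
The third row follows from the first by scaling $\beta$. We use one general observation. If a bounded, nonzero $g\ge0$ satisfies $Lg\ge\theta g$ with $\theta>1$, then extinction fails. Indeed, $\epsilon g\le\theta\epsilon g/(1+\theta\epsilon g)$ for small $\epsilon>0$, so $c_n\ge\epsilon g$ for all $n$ by induction.

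\emph{Finite case.} Let $g\ge0$ be a Perron eigenvector with maximum one. If $r<1$, then $m_n\le L^n1\to0$. If $r\ge1$, then $m_n\ge g$ for all $n$. If $r>1$, extinction fails by the observation. Conversely, suppose that $c=\lim c_n$ is nonzero. Then $Lc=c/(1-c)\ge\theta c$ for some $\theta>1$, because $c$ takes finitely many values. Hence $r>1$.

\emph{Gaussian case.} We use the eigenfunction change of measure of Hansen and Scheinkman (2009). Let $e(z)=\exp(z/(1-\rho))$. Direct integration gives $L(eu)=s^\beta e\,Pu$. Here $P$ is the kernel of the Gaussian autoregression with the same $\rho$ and $\sigma$ and with mean $\tilde\mu=\mu+\sigma^2/(1-\rho)^2$. Let $\pi$ be its stationary law. Dominated convergence of Gaussian densities gives $(P^nu)(z)\to\int u\,d\pi$ whenever $0\le u\le1/e$. In particular, $\EE_zD_n/(s^\beta)^n$ is bounded in $n$.

Suppose that $s^\beta\le1$, and let $u=(\lim m_n)/e$. Then $u\le Pu$, so $u\le\int u\,d\pi$ everywhere. It follows that $u$ equals this constant almost everywhere. As $u\le1/e$ and $1/e$ vanishes at $+\infty$, the constant is zero. So optional discounting holds, and with it extinction.

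Suppose that $s^\beta>1$. For $\epsilon>0$, the function $g(z)=e(z)\exp(-\epsilon(z-\tilde\mu)^2)$ is positive and bounded. Gaussian integration gives
\begin{equation}\label{eq:sub}
Lg=\frac{s^\beta e}{\sqrt{1+2\epsilon\sigma^2}}\exp\left(-\frac{\epsilon\rho^2(z-\tilde\mu)^2}{1+2\epsilon\sigma^2}\right)\ge\frac{s^\beta}{\sqrt{1+2\epsilon\sigma^2}}\,g .
\end{equation}
For small $\epsilon$ the observation applies. Extinction fails, and so does optional discounting.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:int}]
There are $\theta>1$ and a function $0<g\le1$ such that $Lg\ge\theta g$ and $J:=\sum_t\theta^{-2t}\EE_zD_t<\infty$. In the finite case take $\theta=r$ and a Perron eigenvector. In the Gaussian case use \eqref{eq:sub}, with $\epsilon$ small enough that $\theta^2>s^\beta$. The process $\theta^{-t}D_tg(Z_t)$ is a submartingale, so $\EE_z\theta^{-\tau}D_\tau\ge g(z)$ for all bounded $\tau$.

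Let $p_t$ and $q_t$ be the values of $F_x\cdot u$ and $F_{x'}\cdot u$ along $X$. Suppose that $q_t+\EE_t[\beta_tp_{t+1}]$ is not almost surely zero for some $t$. Then a small shift of $X_{t+1}$ along $\pm u$, on an event where this quantity has one sign, overtakes $X$.

Otherwise let $Y_t=X_t-h_tu$, where $h_0=0$ and $h_t=\epsilon\theta^{-t}$ for $t\ge1$. This plan is feasible for small $\epsilon>0$. The first order terms in Taylor's formula telescope. So for every bounded $\tau\ge1$,
\[
W_\tau(Y)-W_\tau(X)\ge\EE_zD_\tau p_\tau h_\tau-\epsilon^2J/\delta\ge\epsilon\delta g(z)-\epsilon^2J/\delta .
\]
The last expression is positive for small $\epsilon$.
\end{proof}

\subsection{Proofs for Section~\ref{s:ext}}

\begin{proof}[Proof of Theorem~\ref{t:disc}]
Say that $h_N\to h$ \emph{along the grids} if $h_N(\cdot,z_N)\to h(\cdot,z)$ uniformly whenever $z_N\in\ZZ_N$ and $z_N\to z$. Let $L_N$ be the discretized discount operator.

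If uniformly bounded $h_N$ converge along the grids to a Borel function $h$ that is continuous in $x$, then $L_Nh_N\to Lh$ along the grids. To see this, use the Skorokhod representation to obtain $Z_N'\to Z'$ almost surely, with laws $Q_N(z_N,\cdot)$ and $Q(z,\cdot)$. Then apply bounded convergence and continuity of $\beta$.

Since $\XX$ is compact, $F(\cdot,z_N,\cdot)\to F(\cdot,z,\cdot)$ uniformly. Induction on $n$ now gives $\hat T_N^n0\to\hat T^n0$ and $\Delta_n^N\to\Delta_n$ along the grids. Here $\Delta^N_n$ is the bound in Lemma~\ref{l:est} for $L_N$, with the constants of the original program. Once $n_N\ge n$, the function $v_N$ lies in $\hat T_N^n\vV_N$. Applying Lemma~\ref{l:est} to both programs yields
\[
\limsup_N\max_x|v_N(x,z_N)-v^*(x,z)|\le2\Delta_n(z).
\]
Let $n\to\infty$. Then $v_N\to v^*$ and $L_Nv_N\to Lv^*$ along the grids. The maximands therefore converge uniformly, which gives the claim about greedy choices.
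\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ez}]
For positive vectors $h$, let $Rh=(Mh^\theta)^{1/\theta}$. This map is order preserving and homogeneous of degree one, and $Re=\Lambda e$. Its derivative at $e$ is the discount operator $\tilde L$ of $(\tilde\beta,Q)$. As $\tilde Le=\Lambda e$, the spectral radius of $\tilde L$ is $\Lambda$. By Proposition~\ref{p:spec} and Theorem~\ref{t:main}, the additive program is determinate. Let $\hat T$ and $\Delta_n$ refer to that program.

If $w_n\ge te$, then $w_{n+1}\ge\min F+t\Lambda e\ge(t+\min F/\max e)\,e$. So $\min w_n\to\infty$. Write $h_n=w_n(x^\circ,\cdot)$ and $u_n=w_n-h_n$. Flexibility gives $u_n\in\vV$, and so $|u_n|\le K$.

Because $F$ and $u_n$ are bounded while $h_n\to\infty$, we have $h_{n+1}/Rh_n\to1$ componentwise. Monotonicity and homogeneity then give $h_{n+j}/R^jh_n\to1$ for each fixed $j$. The matrix $M$ is primitive. By the Perron--Frobenius theorem, the direction of $R^jh=(M^jh^\theta)^{1/\theta}$ converges to that of $e$ as $j\to\infty$, uniformly over positive $h$. Hence $h_n/|h_n|\to e/|e|$.

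The derivative of $R$ is continuous and homogeneous of degree zero. It follows that $R(h_n+u)-Rh_n-\tilde Lu\to0$ uniformly over vectors $u$ with entries in $[-K,K]$. So the maximand in \eqref{eq:ez} equals $F+\tilde Lu_n$, up to a function of $z$ and a uniformly vanishing error. In particular, $\|u_{n+1}-\hat Tu_n\|\to0$ in the supremum norm. Since $\hat T$ is Lipschitz in that norm, $\|u_{n+j}-\hat T^ju_n\|\to0$ for each $j$. Lemma~\ref{l:est} now gives
\[
\limsup_n\|u_n-v^*\|\le\max_z\Delta_j(z).
\]
Let $j\to\infty$. Then $u_n\to v^*$, and uniform convergence of the maximands gives the last claim.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Albuquerque, R., M. Eichenbaum, V. X. Luo and S. Rebelo (2016): ``Valuation risk and asset pricing,'' \emph{Journal of Finance}, 71.

Aliprantis, C. D. and K. C. Border (2006): \emph{Infinite Dimensional Analysis}, 3rd ed., Springer.

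Bloise, G., C. Le Van and Y. Vailakis (2024): ``Do not blame Bellman: It is Koopmans' fault,'' \emph{Econometrica}, 92.

Bray, R. L. (2019): ``Markov decision processes with exogenous variables,'' \emph{Management Science}, 65.

Brock, W. A. (1970): ``On existence of weakly maximal programmes in a multi-sector economy,'' \emph{Review of Economic Studies}, 37.

Brock, W. A. and M. Majumdar (1978): ``Global asymptotic stability results for multisector models of optimal growth under uncertainty when future utilities are discounted,'' \emph{Journal of Economic Theory}, 18.

Brock, W. A. and L. J. Mirman (1973): ``Optimal economic growth and uncertainty: The no discounting case,'' \emph{International Economic Review}, 14.

Cass, D. (1972): ``On capital overaccumulation in the aggregative, neoclassical model of economic growth: A complete characterization,'' \emph{Journal of Economic Theory}, 4.

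Cass, D. and K. Shell (1976): ``The structure and stability of competitive dynamical systems,'' \emph{Journal of Economic Theory}, 12.

Chattopadhyay, S. and P. Gottardi (1999): ``Stochastic OLG models, market structure, and optimality,'' \emph{Journal of Economic Theory}, 89.

Christiano, L., M. Eichenbaum and S. Rebelo (2011): ``When is the government spending multiplier large?'' \emph{Journal of Political Economy}, 119.

Gale, D. (1967): ``On optimal development in a multi-sector economy,'' \emph{Review of Economic Studies}, 34.

Hammond, P. J. and J. A. Mirrlees (1973): ``Agreeable plans,'' in \emph{Models of Economic Growth}, ed.\ by J. A. Mirrlees and N. H. Stern, Macmillan.

Hansen, L. P. and J. A. Scheinkman (2009): ``Long-term risk: An operator approach,'' \emph{Econometrica}, 77.

Hills, T. S., T. Nakata and S. Schmidt (2019): ``Effective lower bound risk,'' \emph{European Economic Review}, 120.

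Horn, R. A. and C. R. Johnson (2013): \emph{Matrix Analysis}, 2nd ed., Cambridge University Press.

Koopmans, T. C. (1965): ``On the concept of optimal economic growth,'' in \emph{The Econometric Approach to Development Planning}, North-Holland.

Kopecky, K. A. and R. M. H. Suen (2010): ``Finite state Markov-chain approximations to highly persistent processes,'' \emph{Review of Economic Dynamics}, 13.

Krusell, P. and A. A. Smith (1998): ``Income and wealth heterogeneity in the macroeconomy,'' \emph{Journal of Political Economy}, 106.

Lyons, R. and Y. Peres (2016): \emph{Probability on Trees and Networks}, Cambridge University Press.

McKenzie, L. W. (1976): ``Turnpike theory,'' \emph{Econometrica}, 44.

Mitra, T. (1979): ``On optimal economic growth with variable discount rates: Existence and stability results,'' \emph{International Economic Review}, 20.

Morton, T. E. and W. E. Wecker (1977): ``Discounting, ergodicity and convergence for Markov decision processes,'' \emph{Management Science}, 23.

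Nash-Williams, C. St.\ J. A. (1959): ``Random walk and electric currents in networks,'' \emph{Proceedings of the Cambridge Philosophical Society}, 55.

Peng, C., J. Stachurski and C.-H. Yeh (2026): ``A general theory of dynamic programming under long run discount conditions,'' arXiv:2612.38181.

Stachurski, J. and J. Zhang (2021): ``Dynamic programming with state-dependent discounting,'' \emph{Journal of Economic Theory}, 192; arXiv:1908.08800.

Stachurski, J. and J. Zhang (2026): ``Isomorphic dynamic programs,'' arXiv:2605.22076.

Tauchen, G. (1986): ``Finite state Markov-chain approximations to univariate and vector autoregressions,'' \emph{Economics Letters}, 20.

Toda, A. A. (2021): ``Perov's contraction principle and dynamic programming with stochastic discounting,'' \emph{Operations Research Letters}, 49.

}

\end{document}
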